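# Approximating Small Conjunctive Invariants within $n^{1-\varepsilon}$ Is W[2]-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SORCAR algorithm learns conjunctive invariants over $n$ candidate predicates and is biased towards short ones. We ask whether such a bias can become a guarantee when some invariant has only $r \ll n$ conjuncts. Assuming that W[2] has no randomized fixed-parameter algorithms, we show that for every $\varepsilon>0$ and all computable $f$ and $g$, no algorithm running in time $f(r)$ times a polynomial can guarantee $g(r)\,n^{1-\varepsilon}$ conjuncts. This holds for learning from a fixed sample of implications, and also when the program is an explicit transition system that the learner may read. With Horn counterexamples, it holds even for learners that output arbitrary Boolean formulas. The fixed $\varepsilon$ cannot be replaced by $1/r$. Cyclic dependencies between predicates are essential: for an acyclic sample $\mathcal S$, we find a conjunction of size $(r\log|\mathcal S|)^{O(r)}$ in polynomial time.

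**Keywords:** Invariant synthesis · Horn-ICE learning · Conjunctive formulas · Parameterized inapproximability

## 1 Introduction

Many verification tools fix a set $\mathcal P$ of $n$ candidate predicates and search for an inductive invariant among the conjunctions over $\mathcal P$. HOUDINI [12] finds the largest such invariant. Usually a small part of it is enough to prove the assertions, and a short invariant is cheaper to check and easier to read.

**Property-Driven Learning.** Neider, Saha, Garg, and Madhusudan [22] designed SORCAR to find short invariants. It works in the Horn-ICE framework [3,10,14], where a learner proposes invariants and receives positive, negative, and Horn counterexamples. SORCAR needs at most $2n$ rounds, and it admits predicates only as the counterexamples call for them. One of its variants selects these predicates with the greedy hitting set heuristic, which comes within a logarithmic factor of the optimum at each selection step. No bound is given that relates the final invariant to the smallest one.

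The authors of [22] observe that the number $r$ of predicates needed is often far below $n$. For ordinary samples, this regime is well understood. If a sample $\mathcal S$ of positive and negative examples has a consistent conjunction of size $r$, then Haussler's algorithm [16] finds one of size $r(1+\ln|\mathcal S|)$. One might hope that a better choice of predicates gives SORCAR a similar guarantee, perhaps with a worse dependence on $r$.

**The Lower Bound.** We show that it does not, unless W[2] has randomized fixed-parameter algorithms. For every fixed $\varepsilon>0$, we give a randomized polynomial-time reduction from the hitting set problem with parameter $k$ to samples of implications (Theorem 1). Yes-instances yield a consistent conjunction with $r=k^{O(1/\varepsilon)}$ predicates, *independently of $n$*. For no-instances, with probability at least $3/4$, every consistent conjunction has more than $n^{1-\varepsilon}$ predicates.

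Thus, even with an arbitrary factor $f(r)$ in its running time, a learner cannot improve on HOUDINI's trivial bound $n$ by a fixed power of $n$. Reading the program does not help, and neither does a richer hypothesis class in the presence of Horn counterexamples (Theorem 2).

**Upper Bounds.** Two algorithms mark the limits of this result (see Table 1). The first finds $2r\,n^{1-1/r}$ predicates in time $2^r$ times a polynomial, so $\varepsilon$ cannot be replaced by $1/r$. The second shows that a polylogarithmic guarantee is possible for each fixed $r$ when no predicate depends on itself through a chain of other predicates. The hardness therefore comes from mutual induction.

**Table 1.** Size of the conjunction found when one of size $r$ exists. The last row is conditional.

| Samples | Time | Size | Source |
|---|---|---|---|
| Positive and negative only | poly | $r(1+\ln\lvert\mathcal S\rvert)$ | [16] |
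| Acyclic | poly | $r\,\big(r(1+\ln\lvert\mathcal S\rvert)\big)^r$ | Theorem 3 |
| Arbitrary | $2^r n^{\varepsilon r}\cdot$ poly | $2r\,n^{1-\varepsilon}$ | Proposition 1 |
| Arbitrary | $f(r)\cdot$ poly | $g(r)\,n^{1-\varepsilon}$ is impossible | Theorem 2 |

**Technique.** We cannot afford a predicate for each $k$-tuple of elements, so our predicates refer to tuples by hash values. This is sound as long as the hash function has no collision among the tuples in use. If we fix a few hash functions, a dishonest conjunction can pick colliding tuples. If we insist on many, the honest conjunction becomes large.

We resolve this by letting *the tuples choose the hash functions*. Every tuple in use nominates a few functions, and every nominated function must support a full check of the solution. An honest conjunction uses one tuple and its prefixes, so this loop closes immediately. A dishonest conjunction must spoil every nominated function with a collision. However, a set of tuples nominates more functions than it can spoil, unless the set is of polynomial size.

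### Related Work

Ivrii, Gurfinkel, and Belov [17] compute inclusion-minimal safe inductive subsets, and Berryhill, Ivrii, and Veneris [2] compute smallest ones. Feldman et al. [11] prove query lower bounds for black-box invariant inference. Our bound is computational and is not about the number of rounds.

Finding a smallest consistent conjunction amounts to minimizing the number of true variables subject to clauses with at most one negative literal. The bounded-width version belongs to the Min Horn Deletion class of Khanna et al. [19]. It is closely related to the minimum satisfying assignment problem for monotone circuits, for which factors of the form $2^{\log^{1-o(1)}n}$ are NP-hard [1,8]; see [5] for algorithms. Umans [24] uses dispersers to obtain polynomial gaps for a nondeterministic variant. In these results, the optimum grows with the instance.

For small optima, the lower bounds that we know for our problem are inherited from set cover. They are polylogarithmic at best, from the work of Karthik, Laekhanukit, and Manurangsi [18] to the recent near-logarithmic bound of Lin and Zheng [20]. The closest work is that of Marx [21], who uses perfect hash families to rule out every fixed-parameter approximation ratio $g(k)$ for monotone circuits. Guruswami et al. [15] study circuits of bounded depth in this setting. In both cases only the inputs of the circuit count towards the solution size. When a circuit is written as a sample, its gates become predicates and count as well. That sample is acyclic, so by Theorem 3 this route cannot give a polynomial gap.

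Several ingredients of our proof are known. We take the use of perfect hashing from [21] and the self-composition of Sect. 3.3 from [1]. Lemma 1 is in the style of the table-based expanders of [6,23], and Lemma 2 is a counting argument in the style of [13]. To our knowledge, the loop in which a solution selects the hash functions that check it is new.

## 2 Background

We first restate Horn-ICE samples in a convenient form and then fix our complexity assumptions.

### 2.1 Horn-ICE Samples as Rule Systems

We identify a set $X\subseteq\mathcal P$ with the conjunction of its elements. A *Horn-ICE sample* $\mathcal S=(S_+,S_-,S_H)$ consists of positive configurations, negative configurations, and Horn counterexamples $(L,c)$, where $L$ is a set of configurations. Its size is $|\mathcal S|=|S_+|+|S_-|+\sum_{(L,c)\in S_H}(|L|+1)$. A formula is *consistent* with $\mathcal S$ if

1. it holds in all positive configurations;
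2. it holds in no negative configuration; and
3. for each $(L,c)\in S_H$, it holds in $c$ whenever it holds in all of $L$.

A Horn counterexample with $|L|=1$ is an *implication*. Algorithms receive the truth values of all predicates on all configurations of the sample. The elimination algorithm underlying HOUDINI finds the largest consistent conjunction in polynomial time, or reports that there is none [22, Sect. 2.2].

A *rule* has the form $p\Rightarrow A$ with $p\in\mathcal P$ and $A\subseteq\mathcal P$. A set $X$ *satisfies* it if $p\notin X$ or $X\cap A\neq\emptyset$. Let $\mathit{viol}(c)$ be the set of predicates that are false in $c$, so that $c\models X$ if and only if $X\cap\mathit{viol}(c)=\emptyset$. Then $X$ is consistent with $\mathcal S$ exactly if it intersects each *goal* $\mathit{viol}(c)$, $c\in S_-$, and satisfies the rules

- $p\Rightarrow\emptyset$ for $c\in S_+$ and $p\in\mathit{viol}(c)$; and
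- $p\Rightarrow\bigcup_{c'\in L}\mathit{viol}(c')$ for $(L,c)\in S_H$ and $p\in\mathit{viol}(c)$.

Conversely, let $c_A$ denote a configuration with $\mathit{viol}(c_A)=A$. The implication from $c_A$ to $c_{\{p\}}$ expresses the rule $p\Rightarrow A$, and the negative counterexample $c_{\{p\}}$ expresses $p\in X$. Hence, we can describe our samples by rules.

### 2.2 Hitting Set and Complexity Assumptions

An instance of HITTING SET consists of a finite set $U$, a family $\mathcal A$ of subsets of $U$, and a number $k$. It asks whether some set of at most $k$ elements intersects every member of $\mathcal A$. We assume $2\le k\le|U|$.

With parameter $k$, the problem is W[2]-complete [9]. Our main assumption is that it has no bounded-error randomized algorithm with running time $f(k)N^{O(1)}$, where $f$ is computable and $N$ is the input length.

For a finer bound, we use the *randomized exponential time hypothesis*, which states that bounded-error algorithms for 3-SAT need time exponential in the number of variables. By the reduction of Chen et al. [4], it implies that HITTING SET has no bounded-error algorithm with running time $f(k)N^{o(k)}$.

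## 3 The Lower Bound

Fix a HITTING SET instance $(U,\mathcal A,k)$ and an integer $\ell\ge4$. By adding unused elements, we ensure that $u=|U|$ is a power of two with $u\ge\max\{16,k,|\mathcal A|\}$. We write $[m]=\{1,\dots,m\}$ and set

$$D=2k(k+2),\qquad M=u^{\ell},\qquad t=M/u^3,$$
$$V=\{0,\dots,M-1\},\qquad Y=\{0,\dots,M^4-1\},\qquad Z=[k]\times[D]\times V.$$

The elements of $Z$ are called *seeds*. Since $D\le4k^2$, we have $|Z|\le u^4M$.

We treat tuples over $U$ as strings and denote the empty string by $\lambda$. For a set $W$ of strings, let $WU=\{wa\mid w\in W,\ a\in U\}$.

### 3.1 Two Families of Hash Functions

A *random chain* over a finite set $Q$ containing $0$ consists of tables $\tau_1,\dots,\tau_k\colon Q\times U\to Q$ whose entries are independent and uniform. It defines a function $h$ on strings of length at most $k$ by
$$h(\lambda)=0,\qquad h(wa)=\tau_{|w|+1}(h(w),a).$$
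We draw the following chains independently:

- for each $d\in[D]$, a *fingerprint* $f_d$ over $V$, with tables $\sigma^d_1,\dots,\sigma^d_k$; and
- for each $z\in Z$, a *hash function* $h_z$ over $Y$, with tables $\tau^z_1,\dots,\tau^z_k$.

A string $w$ of length $i\ge1$ *nominates* the $D$ seeds $(i,d,f_d(w))$, $d\in[D]$. Our first lemma shows that a set of strings nominates many seeds.

**Lemma 1 (Many seeds are nominated).** *With probability at least $1-2/u$, for all $0\le i\le k$ and all $B\subseteq U^i$ with $|B|\le t$,*
$$\sum_{d=1}^{D}|f_d(B)|\ \ge\ \Big(1-\frac{i}{2k}\Big)D|B|. \tag{1}$$

*Proof.* For $i=0$, the claim always holds. Let $i\ge1$, and fix the tables of the levels below $i$ such that (1) holds for $i-1$.

Consider $B\subseteq U^i$ of size $s$ with $1\le s\le t$, and let $B_a=\{w\mid wa\in B\}$. To evaluate all fingerprints on $B$, we read the level-$i$ cells
$$E=\{(d,f_d(w),a)\mid d\in[D],\ wa\in B\}.$$
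Applying (1) to each $B_a$ yields
$$Ds\ \ge\ |E|\ =\ \sum_{a\in U}\sum_{d=1}^D|f_d(B_a)|\ \ge\ \Big(1-\frac{i-1}{2k}\Big)Ds .$$

Reveal the contents of these cells in a fixed order. Call a cell a *repeat* if an earlier cell with the same $d$ has the same content. Then $\sum_d|f_d(B)|$ equals $|E|$ minus the number of repeats. Hence, (1) can fail for $B$ only if there are at least $b=Ds/(2k)=(k+2)s$ repeats.

Given the earlier cells, each cell is a repeat with probability at most $s/M\le u^{-3}$. The probability of at least $b$ repeats is therefore at most
$$\binom{2kb}{b}u^{-3b}\le\Big(\frac{2ek}{u^3}\Big)^b\le u^{-(k+2)s}.$$
There are at most $u^{ks}$ sets $B$ of size $s$. Thus, level $i$ fails with probability at most $\sum_{s\ge1}u^{-2s}\le2/u^2$. Summing over the $k\le u$ levels proves the lemma. $\square$

Let $W$ be a set of strings of length less than $k$. We say that $W$ *spoils* a seed $z$ if two distinct strings of equal length in $WU$ have the same value under $h_z$. Although $W$ may be chosen with knowledge of the tables, it spoils only linearly many seeds.

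**Lemma 2 (Few seeds are spoiled).** *With probability at least $1-2/u$, every nonempty set $W$ of at most $t$ strings of length less than $k$ spoils fewer than $(k+1)|W|$ seeds.*

*Proof.* Suppose that $w\ne w'$ have equal length and $h_z(w)=h_z(w')$. At the last level at which the two evaluations read different cells, these cells have equal contents. At any given level, reading two different cells with equal contents has probability at most $1/|Y|$, because the cells to be read depend only on lower levels. So a given pair collides with probability at most $k/|Y|$.

Fix $W$ of size $s\le t$. It spoils a given seed with probability at most
$$\rho=\frac{(tu)^2k}{M^4}\le\frac1{u^3M^2},$$
and these events are independent for different seeds. Since $|Z|\rho\le u/M\le1/u$, the probability that $W$ spoils at least $b=(k+1)s$ seeds is at most $\binom{|Z|}{b}\rho^b\le u^{-(k+1)s}$.

There are at most $u^k$ strings of length less than $k$, and hence at most $u^{ks}$ choices of $W$. The total failure probability is at most $\sum_{s\ge1}u^{-s}\le2/u$. $\square$

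We call the tables *good* if the conclusions of both lemmas hold. This happens with probability at least $1-4/u\ge3/4$.

### 3.2 The Self-Seeding Rule System

Our basic system has a predicate $\mathsf{root}$ and a predicate $\mathsf{seed}(z)$ for each $z\in Z$. In addition, for all $z\in Z$, $i\in[k]$, $y\in Y$, $d\in[D]$, $v\in V$, and $a\in U$, it has the following predicates *of seed $z$ and level $i$*. Each makes a claim about a string $w\in U^i$.

| Predicate | Claim about $w$ |
|---|---|
| $\mathsf{str}(z,i,y)$ | $h_z(w)=y$ |
| $\mathsf{fp}(z,i,y,d,v)$ | $h_z(w)=y$ and $f_d(w)=v$ |
| $\mathsf{has}(z,i,y,a)$ | $h_z(w)=y$ and $a$ occurs in $w$ |

The only predicates of level $0$ are $\mathsf{str}(z,0,0)$ and $\mathsf{fp}(z,0,0,d,0)$. We say that $w$ *witnesses* a predicate if it satisfies the corresponding claim. In particular, $\lambda$ witnesses all predicates of level $0$.

The rules are as follows. They range over all values of the indices with $i\in[k]$, and their right-hand sides contain only predicates that exist.

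- **(R1)** $\mathsf{root}\Rightarrow\{\mathsf{seed}(1,d,0)\}$ for each $d\in[D]$.
- **(R2)** $\mathsf{seed}(z)\Rightarrow\{\mathsf{str}(z,k,y)\mid y\in Y\}$.
- **(R3)** $\mathsf{str}(z,k,y)\Rightarrow\{\mathsf{has}(z,k,y,a)\mid a\in A\}$ for each $A\in\mathcal A$.
- **(R4)** $\mathsf{str}(z,i,y)\Rightarrow\{\mathsf{fp}(z,i,y,d,v)\mid v\in V\}$ for each $d\in[D]$.
- **(R5)** $\mathsf{fp}(z,i,y,d,v)\Rightarrow\{\mathsf{seed}(i,d,v)\}$.
- **(R6)** $\mathsf{fp}(z,i,y,d,v)\Rightarrow\{\mathsf{str}(z,i,y)\}$ and $\mathsf{has}(z,i,y,a)\Rightarrow\{\mathsf{str}(z,i,y)\}$.
- **(R7)** $\mathsf{fp}(z,i,y,d,v)\Rightarrow\{\mathsf{fp}(z,i-1,y',d,v')\mid \exists a\colon\tau^z_i(y',a)=y\wedge\sigma^d_i(v',a)=v\}$.
- **(R8)** $\mathsf{has}(z,i,y,a)\Rightarrow\{\mathsf{str}(z,i-1,y')\mid\tau^z_i(y',a)=y\}\cup\{\mathsf{has}(z,i-1,y',a)\mid\exists a'\colon\tau^z_i(y',a')=y\}$.

Rules (R2) and (R3) demand a hitting set for each selected seed. Rules (R7) and (R8) justify a claim by a claim about a shorter string. Rules (R4) and (R5) close the loop, since they select the seeds that a string nominates. The seed $(i,d,v)$ in (R5) does not depend on $z$, which is what keeps honest solutions small.

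Each seed accounts for at most $2+D+kM^4(1+DM+u)\le 3kDM^5\le M^6$ predicates, and $|Z|\le M^2$. So the system has at most $M^9$ predicates. We call $X$ a *solution* if it contains $\mathsf{root}$ and satisfies all rules.

**Lemma 3 (Completeness).** *If $\mathcal A$ has a hitting set of size at most $k$, then for every choice of tables there is a solution with at most $(2k)^6$ predicates.*

*Proof.* Let $x\in U^k$ be a string whose letters form a hitting set. Let $Z^*$ consist of the seeds $(1,d,0)$, $d\in[D]$, and the seeds nominated by the nonempty prefixes of $x$. Let $X^*$ contain $\mathsf{root}$ and, for each $z\in Z^*$, the predicate $\mathsf{seed}(z)$ and all predicates of seed $z$ that are witnessed by a prefix of $x$.

Rules (R1) and (R5) hold by the choice of $Z^*$, and (R3) holds because $x$ hits every member of $\mathcal A$. Rules (R2), (R4), and (R6) follow directly from the definition of $X^*$. For (R7), take the predicate $\mathsf{fp}$ with the same $z$ and $d$ that is witnessed by the prefix of length $i-1$. For (R8), either $a$ is the $i$-th letter of $x$, and $X^*$ meets the first set, or $a$ occurs earlier, and $X^*$ meets the second.

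Finally, $|Z^*|\le(k+1)D\le6k^3$, and each $z\in Z^*$ contributes at most $1+(k+1)+(k+1)D+k^2\le7k^3$ predicates. Thus, $|X^*|\le1+42k^6\le(2k)^6$. $\square$

**Lemma 4 (Soundness).** *Suppose that the tables are good and that some solution $X$ contains at most $t$ predicates of the form $\mathsf{seed}(z)$. Then $\mathcal A$ has a hitting set of size at most $k$.*

*Proof.* Let $Z_X=\{z\mid\mathsf{seed}(z)\in X\}$, and let $Z_i$ be the set of seeds in $Z_X$ with first component $i$. By (R1) and our assumption, $D\le|Z_X|\le t$. Define $W_0=\{\lambda\}$ and
$$W_i=\{w\in W_{i-1}U\mid\text{all seeds nominated by }w\text{ lie in }Z_X\}\qquad(i\in[k]).$$

*Step 1: some seed in $Z_X$ is not spoiled.* If $B\subseteq W_i$ and $|B|\le t$, then Lemma 1 gives
$$|Z_i|\ge\sum_d|f_d(B)|\ge D|B|/2 .$$
A subset of size $t$ would give $|Z_i|>t$, which is impossible. So we may take $B=W_i$ and obtain $|W_i|\le2|Z_i|/D$. For $W=W_0\cup\dots\cup W_{k-1}$, it follows that
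$$|W|\le1+\frac{2|Z_X|}{D}\le\frac{3|Z_X|}{D}\le t .$$
By Lemma 2, the set $W$ spoils fewer than $3(k+1)|Z_X|/D\le|Z_X|$ seeds. Fix a seed $z\in Z_X$ that it does not spoil. Then $h_z$ is injective on $W_{i-1}U$ for every $i\in[k]$.

*Step 2: every predicate in $X$ of seed $z$ and level $i$ has a witness in $W_i$.* We use induction on $i$. At level $0$, the witness is $\lambda$. Let $i\ge1$.

We first show that the $\mathsf{fp}$ and $\mathsf{has}$ predicates of this seed and level in $X$ have witnesses in the larger set $W_{i-1}U$.

- If $\mathsf{fp}(z,i,y,d,v)\in X$, then (R7) provides a letter $a$ and a predicate $\mathsf{fp}(z,i-1,y',d,v')\in X$. The latter has a witness $w'\in W_{i-1}$, and $w'a$ witnesses the former.
- If $\mathsf{has}(z,i,y,a)\in X$, then (R8) provides a predicate of level $i-1$ in $X$ with a witness $w'\in W_{i-1}$. Depending on the set from which it comes, $w'a$ or $w'a'$ is the required witness.

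Now let $\mathsf{str}(z,i,y)\in X$. By (R4), for each $d$ there is a $v_d$ with $\mathsf{fp}(z,i,y,d,v_d)\in X$. These $D$ predicates have witnesses in $W_{i-1}U$, all with hash value $y$. By injectivity, the witnesses are one and the same string $w$. Hence $f_d(w)=v_d$ for all $d$, and (R5) shows that all seeds nominated by $w$ lie in $Z_X$. So $w\in W_i$, and $w$ witnesses $\mathsf{str}(z,i,y)$.

Finally, an $\mathsf{fp}$ or $\mathsf{has}$ predicate in $X$ with hash value $y$ forces $\mathsf{str}(z,i,y)\in X$ by (R6). By injectivity, its witness in $W_{i-1}U$ is the string $w\in W_i$ just found. This completes the induction.

*Step 3: extracting a hitting set.* By (R2), $X$ contains some $\mathsf{str}(z,k,y)$. Let $w\in W_k$ be its witness. For each $A\in\mathcal A$, rule (R3) gives an $a\in A$ with $\mathsf{has}(z,k,y,a)\in X$. The witness of this predicate in $W_k$ also has hash value $y$, so it equals $w$. Thus $a$ occurs in $w$, and the letters of $w$ form a hitting set. $\square$

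### 3.3 Amplifying the Gap

Lemmas 3 and 4 already give a polynomial gap. In fact, for large $\ell$, a no-instance forces $|Z|^{1-O(1/\ell)}$ of the seed predicates into every solution. We now compose the system with itself, so that the other predicates no longer dominate the total count.

**Theorem 1 (Gap reduction).** *Let $\varepsilon\in(0,1)$ and $\ell=\lceil16/\varepsilon\rceil$. There is a randomized polynomial-time algorithm that maps a* HITTING SET *instance $(U,\mathcal A,k)$ to a sample $\mathcal S$ over $n\ge|U|$ predicates, consisting of one negative counterexample and at most $n^2$ implications, with the following properties.*

1. *If $\mathcal A$ has a hitting set of size at most $k$, then $\mathcal S$ has a consistent conjunction with at most $r=2(2k)^{6\ell}$ predicates.*
2. *Otherwise, with probability at least $3/4$, every conjunction consistent with $\mathcal S$ has more than $n^{1-\varepsilon}$ predicates.*

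*Proof.* Draw the tables once. Take one copy of the system of Sect. 3.2 for each sequence $\pi\in Z^j$ with $0\le j<\ell$, and call $j$ the *depth* of the copy. For each $\pi$ of depth less than $\ell-1$ and each $z\in Z$, add the rule
$$\mathsf{seed}_\pi(z)\Rightarrow\{\mathsf{root}_{\pi z}\}.$$
The sample consists of one implication per rule and the negative counterexample that requires $\mathsf{root}_\lambda$.

The number of predicates satisfies
$$u\le M\le n\le M^9|Z|^{\ell}\le u^{\ell(\ell+13)}.$$
Each predicate is the left-hand side of at most $D+|\mathcal A|\le M$ rules, so there are at most $n^2$ implications. For fixed $\varepsilon$, the tables and the sample can be generated in time polynomial in $u$.

For a yes-instance, use the solution $X^*$ of Lemma 3 in each copy whose index consists of seeds from $Z^*$, and use no predicate in the other copies. This satisfies all rules. With $r_0=(2k)^6\ge|Z^*|$, it takes at most $\sum_{j<\ell}r_0^{\,j+1}\le2r_0^{\ell}=r$ predicates.

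For a no-instance, suppose that the tables are good, and let $X$ be consistent with $\mathcal S$. By Lemma 4, each copy whose root lies in $X$ has more than $t$ seed predicates in $X$. By induction on $j$, at least $t^j$ copies of depth $j$ have their root in $X$. Counting the seed predicates at depth $\ell-1$ gives
$$|X|>t^{\ell}=u^{\ell(\ell-3)}\ge n^{1-16/(\ell+13)}\ge n^{1-\varepsilon}.\qquad\square$$

### 3.4 Consequences for Learners

Fix a rational $\varepsilon\in(0,1)$ and a computable function $g$. In each of the following tasks, the input includes a number $r$, and we are promised that some conjunction of at most $r$ predicates is consistent or, in Task C, is an invariant proving the assertion. The output may mention at most $g(r)\,n^{1-\varepsilon}$ distinct predicates.

- **Task A.** Given a sample of negative counterexamples and implications, find a consistent conjunction.
- **Task B.** Given a Horn-ICE sample, find a consistent Boolean formula of any shape.
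- **Task C.** Given a finite transition system with an assertion, with all states, transitions, and predicate values listed explicitly, find a conjunctive inductive invariant that proves the assertion.

Algorithms may be randomized and need only succeed with probability $2/3$. As before, $N$ denotes the input length.

**Theorem 2 (Limits of property-driven learning).** *Let $f$ be computable.*

1. *Unless* HITTING SET *has a bounded-error randomized fixed-parameter algorithm, none of Tasks A, B, and C can be solved in time $f(r)N^{O(1)}$.*
2. *Under the randomized exponential time hypothesis, none of them can be solved in time $f(r)N^{O(r^{\varepsilon/200})}$.*

*Proof.* We begin with Task A and apply Theorem 1 with $\varepsilon/2$. Since $r$ depends only on $k$ and $\varepsilon$, we can first pad $U$ so that $|U|\ge g(r)^{2/\varepsilon}$. Then $g(r)\,n^{1-\varepsilon}\le n^{1-\varepsilon/2}$.

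Run the supposed algorithm for its allotted time. Accept if it returns a consistent conjunction with at most $n^{1-\varepsilon/2}$ predicates. This accepts yes-instances with probability at least $2/3$ and no-instances with probability at most $1/4$, which proves Part 1.

For Part 2, note that $\ell=\lceil32/\varepsilon\rceil\le33/\varepsilon$, and hence $r\le(4k)^{198/\varepsilon}$. Thus $r^{\varepsilon/200}\le(4k)^{0.99}=o(k)$, and we contradict the bound quoted in Sect. 2.2.

For Task B, we encode the same rules differently. The rule $p\Rightarrow A$ becomes the Horn counterexample $(\{c_{\{q\}}\mid q\in A\},\,c_{\{p\}})$. We keep the negative counterexample and add $c_\emptyset$ as a positive one. The consistent conjunctions are the same as before.

Let $\varphi$ be any consistent formula, and put $X_\varphi=\{p\mid c_{\{p\}}\not\models\varphi\}$. If $\varphi$ does not mention $p$, then it has the same value on $c_{\{p\}}$ as on $c_\emptyset$, so $p\notin X_\varphi$. Moreover, $X_\varphi$ contains $\mathsf{root}_\lambda$ and satisfies every rule $p\Rightarrow A$: if $X_\varphi\cap A=\emptyset$, then all premises satisfy $\varphi$, and so does $c_{\{p\}}$. Hence, $X_\varphi$ is a consistent conjunction that uses only predicates mentioned in $\varphi$, and the argument for Task A applies.

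For Task C, take as states the configurations of the sample from Theorem 1 together with the initial state $c_\emptyset$. The transitions are the implications, and the assertion fails exactly in the negative configuration. The conjunctive invariants that prove this assertion are precisely the consistent conjunctions. $\square$

A teacher for an explicit transition system runs in polynomial time. Therefore, the result for Task C covers every iterative learner that uses polynomially many rounds and polynomial time per round. In particular, under the assumption of Part 1, no polynomial-time implementation of SORCAR's function `Relevant-Predicates` guarantees invariants of size $g(r)\,n^{1-\varepsilon}$. The result for Task B covers learners that output decision trees.

## 4 Upper Bounds

We now show that two features of Theorem 1 cannot be removed: the fixed value of $\varepsilon$ and the cycles among the rules. The first follows from a simple guessing argument.

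**Proposition 1 (Guessing blocks).** *Let $0<\varepsilon\le1$. Given $r\ge1$ and a sample that has a consistent conjunction of size at most $r$, one can find a consistent conjunction of size at most $2r\,n^{1-\varepsilon}$ in time $2^rn^{\varepsilon r}N^{O(1)}$.*

*Proof.* Split $\mathcal P$ into $b=\lceil n^\varepsilon\rceil\le2n^{\varepsilon}$ blocks of size at most $\lceil n/b\rceil\le2n^{1-\varepsilon}$. For each of the $b^r$ sequences of $r$ blocks, run the elimination algorithm on the union of these blocks. One such union contains the promised conjunction, so one run succeeds. $\square$

For $\varepsilon=1/r$, this is a fixed-parameter algorithm that returns at most $2r\,n^{1-1/r}$ predicates.

To define acyclic samples, translate a sample into goals and rules as in Sect. 2.1, and discard the trivial rules $p\Rightarrow A$ with $p\in A$. Draw an edge from $p$ to $q$ whenever a remaining rule $p\Rightarrow A$ has $q\in A$. The sample is *acyclic* if this graph is.

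Algorithm 1 adds lookahead to the greedy selection used by SORCAR: a predicate becomes available only after a small set of available predicates has been found to support it. Here, `Greedy`$(\mathcal F,Q)$ is the greedy algorithm for hitting the family $\mathcal F$ with elements of $Q$. If $1\le|\mathcal F|\le m$ and $Q$ contains a hitting set of size at most $r$, it returns one of size at most $r(1+\ln m)$ [7]. For the empty family, it returns $\emptyset$.

**Algorithm 1.** Greedy learning with lookahead

```
1  γ ← r(1 + ln|S|);  Q_0 ← ∅
2  for j = 1, …, r do
3      Q_j ← Q_{j−1}
4      foreach p ∉ Q_{j−1} do
5          B ← Greedy({A | p ⇒ A is a nontrivial rule}, Q_{j−1})
6          if Greedy succeeded and |B| ≤ γ then
7              add p to Q_j;  B_p ← B
8  G ← Greedy(goals, Q_r)
9  return the least X ⊇ G such that B_p ⊆ X for all p ∈ X
```

**Theorem 3 (Acyclic samples).** *Let $1\le r\le n$, and let $\mathcal S$ be a nonempty acyclic sample that has a consistent conjunction of size at most $r$. Then Algorithm 1 finds in polynomial time a consistent conjunction of size at most $r\,\big(r(1+\ln|\mathcal S|)\big)^r$.*

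*Proof.* There are at most $|\mathcal S|$ goals and at most $|\mathcal S|$ rules for each predicate. Let $T=\{p_1,\dots,p_s\}$ with $s\le r$ be consistent, numbered such that edges within $T$ lead to smaller indices. The right-hand side of every nontrivial rule for $p_j$ then intersects $\{p_1,\dots,p_{j-1}\}$. By induction and the guarantee of `Greedy`, we obtain $p_j\in Q_j$. Hence $T\subseteq Q_r$, and Line 8 succeeds with $|G|\le\gamma$.

The output $X$ meets all goals because it contains $G$. It satisfies all rules because it contains $B_p$ for each $p\in X$. Finally, $p\in Q_j$ implies $B_p\subseteq Q_{j-1}$ and $|B_p|\le\gamma$. Thus $|X|\le\gamma+\gamma^2+\dots+\gamma^r\le r\gamma^r$. $\square$

For samples of size polynomial in $n$ and any $\delta>0$, this bound is at most $g(r)\,n^{\delta}$ for a computable $g$. So, under our main assumption, no reduction as in Theorem 1 can produce acyclic samples.

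## 5 Conclusion

We have shown that, unless W[2] has randomized fixed-parameter algorithms, SORCAR's bias towards short invariants cannot be strengthened to a guarantee of $g(r)\,n^{1-\varepsilon}$ conjuncts, even in time $f(r)$ times a polynomial. In terms of $n$, the guarantee available to efficient learners is polylogarithmic for acyclic samples of polynomial size and nearly linear for general ones.

Two questions remain open. First, our reduction is randomized, and a deterministic version would follow from explicit tables with the properties of Lemmas 1 and 2. Second, we have not determined the exact time needed to reach size $g(r)\,n^{1-\varepsilon}$. Under the randomized exponential time hypothesis, Theorem 2 and Proposition 1 place its exponent between $r^{\varepsilon/200}$ and $\varepsilon r+O(1)$.
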